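# Top-Down Global Causal Discovery with Simulated Interventions for Sparse Nonlinear Additive Noise Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse causal graph ought to be cheap to learn. Yet for nonparametric additive noise models with $d$ variables and at most $s$ parents each, general methods either estimate functions of unboundedly many variables or enumerate about $d^{s+1}$ candidate families. We show that both costs can be avoided. Once the upstream part of the graph is known, interventions on it can be simulated by reweighting. Their effects are Fourier coefficients with respect to independent fair signs, so only boundedly many are large. This yields a top-down algorithm that recovers the graph from $O(\log d)$ observational samples in time $O(d^{\ell+1}\log d)$, where the *leap* $\ell$ is the number of new parents that must be varied together to reveal an effect. Monotone mechanisms have $\ell=1$ and are therefore learned in nearly quadratic time for every fixed $s$, without faithfulness. The guarantee covers bounded Lipschitz mechanisms when the noise terms share a variance or an unknown shape, or when an ordering is given. We also show that conditional independence tests cannot achieve this: even given the ordering, the optimal number of tests with conditioning sets of size at most $k$ is $\Theta(d^2+d(d/k^2)^{s-1})$.

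## 1 Introduction

An *additive noise model* (ANM) writes each variable as a function of its direct causes plus independent noise. Outside exceptional cases, the observational distribution of an ANM determines its *directed acyclic graph* (DAG) [1]. Recovering a large graph is harder. Regressing on all candidate causes is exponentially expensive in samples. Restricting to $s$ covariates removes that expense, but leaves about $d^s$ candidate parent sets for each of the $d$ vertices.

Hiremath et al. [2] set out to avoid both problems. They proposed to work from the roots downward, using the structure already found to choose a few low-dimensional tests, with a running time whose exponent does not depend on $s$. They left sample complexity open. Moreover, their pruning step is incorrect, and no procedure based on small conditional independence tests can replace it at comparable cost (Section 5).

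We reach their goal by using the learned structure differently. Arbitrarily many variables can be strongly *correlated* with a target. We prove that only boundedly many can have a large *causal effect* on it, provided each variable retains some noise. A top-down algorithm can compute these effects from observational data, because it already knows the mechanisms of all candidate causes.

**Contributions** Throughout, the in-degree $s$ and the regularity constants are fixed. Out-degree and depth are unrestricted.

- We prove a Bessel inequality for the joint causal effects on any variable, with constants independent of the graph (Theorem 3.4).
- We give an algorithm, TDSI, that recovers the DAG from $O(\log d)$ samples in time $O(d^{\ell+1}\log d)$, using $O(d)$ regressions on at most $s$ covariates (Theorems 4.4 and 4.5). Among statistical query algorithms, the exponent is optimal to within one.
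- We deduce time $O(d^2\log d)$ for all monotone mechanisms and $O(d^{2+\epsilon})$ for randomly perturbed ones. With no assumption on the leap, we obtain $O(d^{0.8s+3})$, which beats exhaustive search for large $s$.
- We determine how many conditional independence tests are needed to prune a known ordering. For bounded conditioning sets the answer is $\Theta(d^s)$, even on faithful monotone models, where $\binom d2$ reweighted tests suffice (Theorems 5.1 and 5.2).

**Organization** Section 2 fixes the model. Section 3 develops simulated interventions, Section 4 presents TDSI, and Section 5 treats edge discovery from a known ordering. Proofs are in the appendices.

**Related Work** Our results connect three lines of work.

The first is ordering-based discovery. RESIT [1], SCORE [3], NPVAR [4], NHTS [2] and LoSAM [5] use regressions or score estimates whose dimension grows with $d$. The closest guarantee to ours is that of FiCS [6]. It works top-down with $(s+1)$-dimensional marginals and is consistent in high dimensions under an ordering margin, but evaluates $O(d^{s+1})$ local scores. Our selection step uses a size-penalized score of the same kind; our contribution is to remove the enumeration. Faster searches are known under linearity [7, 8], under additivity across parents [9], or under conditions ensuring that greedy selection picks true parents first [10]. Test counts for constraint-based learning are studied in [11, 12]. Our lower bound uses the link between connectivity and test size that [12] established for undirected models.

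The second is learning functions of few relevant variables. The leap was introduced for independent inputs [13], where it characterizes statistical query complexity [14]. Random perturbation is known to help for product distributions [15] and Markov random fields [16], and a Fourier basis for known Bayesian networks appears in [17]. Fast matrix multiplication beats enumeration for uniform inputs [18, 19]. Here the inputs are dependent, and their graph and ordering must be learned.

The third is causal inference by reweighting. Inverse probability weights, and the constraints they expose, are classical [20, 21]. Bello and Honorio [22] remove indirect edges by performing real interventions on known parents; Theorem 5.2 simulates such a procedure. Lemma 3.3 is in the spirit of Nummelin splitting [23], and Theorem 3.4 is a causal counterpart of the bounds in [24] on the number of strong, weakly dependent predictors.

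## 2 Preliminaries

Let $G$ be a DAG on $V=\{1,\dots,d\}$, $d\ge2$, with parent sets $\mathrm{Pa}(j)$. A set is *ancestral* if it contains the parents of all its members. We write $x_S=(x_i)_{i\in S}$, $\|\cdot\|$ for the $L^2$ norm under the observational law, and $W_2$ for the quadratic Wasserstein distance on the line.

**Definition 2.1 (ANMs).** An ANM on $G$ is given by
$$x_j=f_j(x_{\mathrm{Pa}(j)})+\varepsilon_j,\qquad j\in V,$$
with independent noise terms $\varepsilon_j$ having densities $\nu_j$. We write $p_j=\nu_j(x_j-f_j(x_{\mathrm{Pa}(j)}))$ for the conditional density of $x_j$.

**Condition 2.2 (Regularity).** There are positive constants $s,B,L,R,\eta,\kappa$ such that, for every $j$:

1. $|\mathrm{Pa}(j)|\le s$, $|f_j|\le B$, and $f_j$ is $L$-Lipschitz in the sup norm.
2. $\mathbb E\varepsilon_j=0$ and $\mathbb E\varepsilon_j^4\le B^4$. The density $\nu_j$ is $L$-Lipschitz and at least $\eta$ on $[-R-B,R+B]$.
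3. For each $i\in\mathrm{Pa}(j)$, there are two points of $[-R,R]^{\mathrm{Pa}(j)}$, differing only in coordinate $i$, at which $f_j$ differs by at least $\kappa$.

We assume Condition 2.2 in Sections 3 and 4. We do not assume faithfulness.

Fix an integer $K\ge\max(2,8LR/\kappa)$ and divide $[-R,R]$ into equal *cells* $I_1,\dots,I_K$. Put $D=K/(2R\eta)$, and note that $D\ge K$. The symbol $C$ and asymptotic notation hide constants depending only on $K$, the constants above, and the gap $\gamma$ of Section 4. Algorithms are given these parameters, and time counts arithmetic operations.

## 3 Simulated Interventions

We measure the effect of a set of variables by assigning them to cells, as in a factorial experiment.

**Definition 3.1 (Causal Interactions).** For $T\subseteq V\setminus\{j\}$ and $c\in[K]^T$, let $\mu_j(T,c)$ be the mean of $x_j$ when each $x_t$, $t\in T$, is set to an independent uniform draw from $I_{c_t}$. Define
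$$\Delta_j(T,c)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\mu_j(U,c_U),\qquad \Delta_j(T)=\max_c|\Delta_j(T,c)|.$$

These quantities can be computed from observational data using the weights
$$w_{t,a}=\frac{K}{2R}\cdot\frac{\mathbf 1\{x_t\in I_a\}}{p_t}\in[0,D],$$
taken to be zero when $x_t\notin I_a$ (proof in Appendix A.1):

**Lemma 3.2 (Reweighting).** The interventional law in Definition 3.1 has density $\prod_{t\in T}w_{t,c_t}$ with respect to the observational law. Consequently,
$$\Delta_j(T,c)=\mathbb E\Big[x_j\prod_{t\in T}(w_{t,c_t}-1)\Big].$$

The formula requires the mechanisms of $T$ but not that of $j$, which is the information a top-down search has.

**Causal Effects as Fourier Coefficients** Products of the centered weights need not be orthogonal. They are, however, conditional expectations of products of independent signs (proofs in Appendix A.2):

**Lemma 3.3 (Fair Signs).** Fix $c\in[K]^V$. Given $x$, draw signs $\xi_t\in\{\pm1\}$ independently with means $(w_{t,c_t}-1)/D$. Then, unconditionally, the $\xi_t$ are independent and uniform. For every square-integrable $F(x)$ and every $T$,
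$$\mathbb E\Big[F\prod_{t\in T}\xi_t\Big]=D^{-|T|}\,\mathbb E\Big[F\prod_{t\in T}(w_{t,c_t}-1)\Big].$$

**Theorem 3.4 (Few Large Effects).** For every $j$,
$$\sum_{\emptyset\ne T\subseteq V\setminus\{j\}}(KD^2)^{-|T|}\,\Delta_j(T)^2\le \mathrm{Var}(x_j).$$
In particular, at most $2B^2(KD^2)^s/\alpha^2$ nonempty sets $T$ with $|T|\le s$ have $\Delta_j(T)\ge\alpha$.

The displayed inequality uses neither sparsity nor additive noise. It holds in any Bayesian network whose conditional densities are at least $\eta$ on $[-R,R]$.

**The Leap** We can afford to retain every set with a large effect, whether or not it consists of parents. The remaining cost is that of finding these sets, which is governed by a causal version of the leap of [13].

**Definition 3.5 (Leap).** The model has *leap at most $\ell$ with margin $\beta$* if each $\mathrm{Pa}(j)$ is a union of nonempty sets $T_1,\dots,T_r$ such that, for every $m$,
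$$\Delta_j(T_m)\ge\beta,\qquad |T_m\setminus(T_1\cup\dots\cup T_{m-1})|\le\ell .$$

We take $1\le\ell\le s$ and $0<\beta\le1$. Call $f_j$ *monotone* if, in each argument, it is either everywhere nondecreasing or everywhere nonincreasing. Each edge is then activating or inhibiting, while interactions among parents and cancellations among paths remain possible. The next lemma bounds the leap (proof in Appendix A.3):

**Lemma 3.6 (Leap Bounds).**

(a) Every model has leap at most $s$, with margin $2^{-s-1}\kappa$.

(b) If every mechanism is monotone or additive across its parents, the leap is $1$, with margin $2^{-s-1}\kappa D^{-s}$.

(c) Let $\phi_a(z)=\mathrm{dist}(z,\mathbb R\setminus I_a)$. Starting from arbitrary mechanisms $f_j^0$, let
$$f_j=f_j^0+\sum_{i\in\mathrm{Pa}(j)}\sum_{a=1}^K\theta_{jia}\,\phi_a(x_i),$$
with the $\theta_{jia}$ independent and uniform on $[-\sigma,\sigma]$. Suppose Condition 2.2 holds for all these values of $\theta$. Then with probability at least $1-\delta$ the leap is $1$, with margin $2^{-s-1}(R\sigma/K)(\delta/ds)^{1/(K-1)}$.

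## 4 Global Discovery

To grow an ancestral set, we must recognize a vertex whose parents have all been found. Omitting a parent leaves extra variation in the residual (proof in Appendix B.1):

**Lemma 4.1 (Omitted Parent).** If $|S|\le s$ and $\mathrm{Pa}(j)\not\subseteq S$, then every bounded $g$ satisfies
$$\mathrm{Var}(f_j-g(x_S))\ge v:=\kappa^2/(8D^{2s}).$$

We need to distinguish this variation from noise.

**Condition 4.2 (Source Gap).** We are given a functional $\Phi$ on univariate laws, 1-Lipschitz for $W_2$, and $\gamma>0$ such that
$$\Phi(\nu_j*\rho)\ge\Phi(\nu_k)+\gamma$$
for all $j,k\in V$ and every law $\rho$ on $[-2B,2B]$ with variance at least $v$.

We charge $O(n)$ operations for evaluating $\Phi$ on $n$ points. This is achieved, to the accuracy needed, in the following cases (proof in Appendix B.2):

**Lemma 4.3 (Noise Classes).**

(a) If the noise variances are equal, Condition 4.2 holds with $\Phi$ the standard deviation.

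(b) Suppose $\varepsilon_j$ has the law of $\sigma_j\zeta$, for unknown scales $\sigma_j>0$ and one unknown unit-variance variable $\zeta$ with unbounded support. From $C\log(d/\delta)$ samples, in time $Cd^2\log(d/\delta)$, one can construct a $\Phi$ satisfying Condition 4.2 with probability at least $1-\delta$. Here $\gamma$ and $C$ also depend on the law of $\zeta$.

Case (b) includes Gaussian, Laplace or logistic noise with unequal variances, and the family need not be known.

**Top-Down Search with Simulated Interventions** Let $h$ be a sufficiently small constant multiple of $\beta$, and let $[z]$ denote $z$ truncated to $[-1/h,1/h]$. Split the $n$ samples into halves.

From the first half we obtain $\hat g_{j,S}$, a histogram regression of $[x_j]$ on $x_S$ truncated to $[-B,B]$, and histogram estimates $\hat w_{t,a}\in[0,D]$ of the weights (Appendix B.3). From the second half we obtain:

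- $\hat\Delta_j(T,c)$, the average of $[x_j]\prod_{t\in T}(\hat w_{t,c_t}-1)$, and $\hat\Delta_j(T)=\max_c|\hat\Delta_j(T,c)|$;
- $\hat\Phi(j,S)$, the value of $\Phi$ at the empirical law of $[x_j-\hat g_{j,S}(x_S)]$.

Each quantity is computed when first needed and then stored.

> **Algorithm 1. TDSI: Top-Down Search with Simulated Interventions**
>
> **input:** samples, leap bound $\ell$, margin $\beta$, functional $\Phi$, gap $\gamma$.
>
> **initialize:** sorted set $A=\emptyset$ and pools $U_j=\emptyset$ for all $j$.
>
> **while** $A\ne V$:
>
> 1. **Stage 1: Grow Pools.** For each $j\notin A$, as long as some $T\subseteq A$ has $|T|\le s$, $1\le|T\setminus U_j|\le\ell$ and $\hat\Delta_j(T)\ge\beta/2$, add the elements of $T$ to $U_j$.
> 2. **Stage 2: Select a Family.** Choose $j\notin A$ and $S\subseteq U_j$ with $|S|\le s$ minimizing $\hat\Phi(j,S)+\gamma|S|/(2s)$.
> 3. **Stage 3: Enable Interventions.** Record $S$ as the parents of $j$, fit the weights $\hat w_{j,a}$, and add $j$ to $A$.
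>
> **return** the recorded parent sets.

Stage 1 collects all parents of each vertex that is ready to be sorted, and Theorem 3.4 keeps every pool small. Stage 2 discards the non-parents. Our main results are the following (proofs in Appendices B.4 and B.5; a walk-through is in Appendix B.6).

**Theorem 4.4.** Suppose Conditions 2.2 and 4.2 hold and the leap is at most $\ell$ with margin $\beta$. If
$$n\ge C\beta^{-2s-6}\log(d/\delta),$$
then TDSI returns $G$ with probability at least $1-\delta$.

If a topological ordering is given, Condition 4.2 can be dropped: restrict Stage 2 to the next vertex, let $\Phi$ be the standard deviation, and set $\gamma=v/(2\sqrt{B^2+v})$.

**Theorem 4.5.** On the same event, TDSI runs in time $C\beta^{-2s}d^{\ell+1}n$. It fits at most $C\beta^{-2s}d$ regressions, each with at most $s$ covariates.

Substituting Lemmas 3.6 and 4.3 gives:

**Corollary 4.6.** Suppose the noise is as in Lemma 4.3, or an ordering is given. Fix any error probability $\delta>0$.

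(a) If every mechanism is monotone or additive, $G$ is recovered from $O(\log d)$ samples in time $O(d^2\log d)$.

(b) If the mechanisms are perturbed as in Lemma 3.6(c), with fixed $\sigma>0$ and $K-1>(4s+6)/\epsilon$, then $G$ is recovered from $O(d^\epsilon)$ samples in time $O(d^{2+\epsilon})$. The constants here also depend on $\sigma$ and $\epsilon$.

**Arbitrary Mechanisms** The signs of Lemma 3.3 can be sampled, so fast correlation search [18, 19] applies to them (proof in Appendix B.7):

**Theorem 4.7.** Under Conditions 2.2 and 4.2, or under Condition 2.2 with a given ordering, $G$ can be recovered with probability $1-o(1)$ from $O(\log d)$ samples in time $O(d^{0.8s+3})$.

The dependence on $\ell$ is not an artifact of TDSI. A *statistical query* with tolerance $\tau$ returns the mean of a chosen function $\psi(x)\in[-1,1]$ to within $\tau$. All estimates in TDSI can be obtained from such queries with tolerance independent of $d$. The standard orthogonality argument [25] gives the following (proof in Appendix B.8):

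**Proposition 4.8.** For each $\ell\le s$, there are regular models with standard Gaussian noise, leap at most $\ell$ and constant margin whose recovery requires $\Omega(\tau^2d^\ell)$ statistical queries. Any estimator for them requires $\Omega(\log d)$ samples.

## 5 Edge Discovery

Suppose that $1,\dots,d$ is a known topological ordering. The ED algorithm of [2] decides whether $i\to j$ by one conditional independence test. It conditions on parents of $i$ and on the parents of $j$ lying between $i$ and $j$.

This rule can open a collider. Consider the DAG with edges
$$1\to3,\qquad 2\to3,\qquad 3\to4,\qquad 1\to4.$$
For the pair $(2,4)$, ED conditions on $x_3$ alone. The path $2\to3\leftarrow1\to4$ is then active, so every faithful distribution produces the false edge $2\to4$. The Parent Discovery lemma of [2], and the correctness theorem based on it, therefore fail.

No other choice of small conditioning sets restores the quadratic test count. Let $Q(d,s,k)$ be the least worst-case expected number of exact queries "$x_a\perp\!\!\!\perp x_b\mid x_Z$?", $|Z|\le k$, needed to recover a faithful model of in-degree at most $s$ with probability at least $2/3$. Algorithms know the ordering and may be adaptive and randomized (proof in Appendix C.1).

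**Theorem 5.1.** For fixed $s\ge3$ and all $k\ge s$,
$$Q(d,s,k)=\Theta\big(d^2+d\,(d/k^2)^{s-1}\big),$$
with constants depending only on $s$. The lower bound holds even for faithful ANMs with monotone mechanisms and equal-variance Gaussian noise that satisfy Condition 2.2 with constants depending only on $s$.

Thus, if $k\le d^{1/2-\epsilon}$, the exponent of the test count must grow linearly with $s$. The remedy is to intervene on the intermediate parents instead of conditioning on them, since an intervention opens no collider (proof in Appendix C.2):

**Theorem 5.2.** Suppose Condition 2.2 holds and the mechanisms are as in Lemma 3.6(b) or (c). For $j=2,\dots,d$ and $i=j-1,\dots,1$, let $M$ be the parents of $j$ found so far, and declare $i\to j$ exactly when $\mu_j(M\cup\{i\},c)$ depends on $c_i$. This recovers $G$, almost surely in case (c). It uses $\binom d2$ exact tests, each determined by the observational law of at most $(s+1)^2+1$ variables.

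**Discussion** A top-down search turns the mechanisms it has learned into experiments on the remaining variables, and this replaces the in-degree by the leap in the exponent of the running time. The results have limits. The constants are at least exponential in $s$, and we make no empirical claims. Mechanisms must be bounded, and all variables observed. When no ordering is given, we require Condition 4.2. Whether nearly quadratic time is possible for every identifiable monotone ANM, with unrelated noise laws at different vertices, remains open.

## Appendix A: Proofs for Simulated Interventions

### A.1 Proof of Lemma 3.2

The observational density is $\prod_ip_i$, and $p_t\ge\eta$ whenever $|x_t|\le R$. Multiplying by $w_{t,c_t}$ replaces the factor $p_t$ by the uniform density on $I_{c_t}$. This proves the first claim. The second follows by expanding the product. ∎

We record two facts for later use.

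**(F1)** If $Q$ is a product of cells indexed by $S$ and $F(x_S)\ge0$, then $\mathbb E[F\mathbf 1_Q]\ge D^{-|S|}\,\mathrm{avg}_Q F$. Indeed, $\mathrm{avg}_QF=\mathbb E[F\prod_{t\in S}w_{t,c_t}]$, and this product of weights is at most $D^{|S|}\mathbf 1_Q$.

**(F2)** For each $i\in\mathrm{Pa}(j)$, there are products of cells $Q,Q'$, differing only in coordinate $i$, such that $f_j(z')-f_j(z)\ge\kappa/2$ for all $z\in Q$ and $z'\in Q'$. Take the products containing the two points of Condition 2.2(3). On each of them, $f_j$ varies by at most $2LR/K\le\kappa/4$.

### A.2 Proofs of Lemma 3.3 and Theorem 3.4

Number the vertices topologically. Generate $\xi_t$ from $w_{t,c_t}$ and an independent uniform variable $u_t$; this is possible because $|w_{t,c_t}-1|\le D$. Let $\mathcal F_t$ be generated by $(x_i,u_i)_{i<t}$.

The earlier signs are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the variable $x_t$ has density $p_t$, so $\mathbb E[w_{t,c_t}\mid\mathcal F_t]=1$ and $\mathbb E[\xi_t\mid\mathcal F_t]=0$. Hence $\xi_t$ is a fair sign independent of its predecessors. Conditioning on $x$ gives the identity in Lemma 3.3.

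The products $\prod_{t\in T}\xi_t$ are therefore orthonormal. Bessel's inequality and Lemma 3.2 give, for every $c\in[K]^V$,
$$\sum_{\emptyset\neq T\subseteq V\setminus\{j\}}D^{-2|T|}\Delta_j(T,c_T)^2\le\mathrm{Var}(x_j).$$
Average over uniformly random $c$. The average of $\Delta_j(T,c_T)^2$ is at least $K^{-|T|}\Delta_j(T)^2$, which proves the inequality in Theorem 3.4. The count follows from $\mathrm{Var}(x_j)\le2B^2$. ∎

### A.3 Proof of Lemma 3.6

Say that $i\in U\subseteq\mathrm{Pa}(j)$ has *contrast $\alpha$ in $U$* if $|\mu_j(U,c)-\mu_j(U,c')|\ge\alpha$ for some $c,c'$ differing only at $i$. By Möbius inversion,
$$\mu_j(U,c)=\sum_{T\subseteq U}\Delta_j(T,c_T).$$
In the difference, the terms with $i\notin T$ cancel and at most $2^s$ terms remain. So contrast $\alpha$ yields a set $T$ with $i\in T\subseteq U$ and $\Delta_j(T)\ge2^{-s}\alpha$.

**(a)** By (F2), every parent has contrast $\kappa/2$ in $\mathrm{Pa}(j)$. The resulting sets cover $\mathrm{Pa}(j)$ and have size at most $s$.

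For the other parts, list the parents as $i_1,\dots,i_r$ in any reverse topological order, and let $P_m=\{i_1,\dots,i_m\}$. The remaining parents precede $P_m$, so they are unaffected by an intervention on it. Thus
$$\mu_j(P_m,c)=\mathbb E f_j\big(z,\,x_{\mathrm{Pa}(j)\setminus P_m}\big),\tag{1}$$
where $z$ is uniform on the cells $c$, and $x$ has its observational law independently of $z$.

Suppose each $i_m$ has contrast $\alpha$ in $P_m$. The resulting sets satisfy $i_m\in T_m\subseteq P_m$, so $T_1\cup\dots\cup T_{m-1}=P_{m-1}$. The leap is then $1$ with margin $2^{-s}\alpha$. It remains to bound these contrasts.

**(b)** Take $Q,Q'$ from (F2) for $i_m$, and let $c,c'$ be their cells on $P_m$. Couple the two uniform draws in (1) by translation in coordinate $i_m$.

If $f_j$ is monotone, the difference of the integrands is everywhere nonnegative. It is at least $\kappa/2$ when the remaining parents lie in their cells of $Q$, which has probability at least $D^{-s}$ by (F1). The contrast is thus at least $\kappa D^{-s}/2$. If $f_j$ is additive, the difference does not depend on the remaining parents, and the contrast is at least $\kappa/2$.

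**(c)** Fix the cells on $P_{m-1}$, and condition on all coefficients except $(\theta_{ji_ma})_{a\le K}$. The function $\phi_a$ vanishes outside $I_a$ and has mean $R/(2K)$ on it. When $i_m$ is assigned cell $a$, (1) therefore equals
$$e_a+\theta_{ji_ma}\,R/(2K)$$
for a fixed number $e_a$. The probability that all $K$ values lie within $\alpha$ of the first is at most $(2K\alpha/(R\sigma))^{K-1}$. Choose $\alpha=\frac{R\sigma}{2K}(\delta/ds)^{1/(K-1)}$ and take a union bound over at most $ds$ edges. ∎

## Appendix B: Proofs and Walk-through for TDSI

### B.1 Proof of Lemma 4.1

Choose $i\in\mathrm{Pa}(j)\setminus S$ and take $Q,Q'$ from (F2). Extend both by the same cells on $S\setminus\mathrm{Pa}(j)$. They are disjoint translates in coordinate $i$ and involve at most $2s$ coordinates.

For any constant $a$, the values of $f_j-g-a$ at corresponding points differ by at least $\kappa/2$, so their squares sum to at least $\kappa^2/8$. Apply (F1) to both products and take $a=\mathbb E(f_j-g)$. ∎

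### B.2 Proof of Lemma 4.3

**(a)** The standard deviation is 1-Lipschitz for $W_2$, and $\sqrt{\sigma^2+v}-\sigma\ge v/(2\sqrt{B^2+v})$ for $0\le\sigma\le B$.

**(b)** We apply $W_2$ to random variables through their laws. We first claim that for all $B',v'>0$,
$$\inf W_2(\sigma'\zeta,\ \sigma\zeta+Y)>0,\tag{2}$$
where the infimum is over $\sigma,\sigma'\in[0,B']$ and over $Y$ independent of $\zeta$ with $|Y|\le B'$ and $\mathrm{Var}(Y)\ge v'$.

The admissible scales and laws form a compact set, so otherwise some admissible choice gives equality in law. Comparing variances shows that $q=\sigma/\sigma'<1$. Iterating the equality gives
$$\zeta\overset{d}{=}q^m\zeta+\sum_{i<m}q^iY_i/\sigma'$$
for independent copies $Y_i$ of $Y$. Letting $m\to\infty$ shows that $\zeta$ is bounded, a contradiction.

By (2), the functional $\Phi_\zeta(\nu)=\min_{0\le\sigma\le B}W_2(\nu,\sigma\zeta)$ satisfies Condition 4.2 with some gap $\gamma_1>0$. It remains to estimate the law of $\zeta$, for which it suffices to find one root.

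Condition 2.2 gives $\sigma_0\le\sigma_j\le B$, where $\sigma_0^2=2\eta R^3/3$. Put $q_0=B/\sigma_0$ and
$$\Psi_j=\max_k\ \min_{q,Y}\ W_2(x_k,\ qx_j+Y),$$
where $q\in[1/q_0,q_0]$, and $Y$ is independent of $x_j$ with $|Y|\le(1+q_0)B$.

- If $j$ is a root, then $f_j$ is constant. Taking $q=\sigma_k/\sigma_j$ and $Y$ distributed as $f_k-qf_j$ shows that $\Psi_j=0$.
- If $j$ is not a root, take $k$ to be a root. By Lemma 4.1, the bounded variable $qf_j+Y-f_k$ has variance at least $v/q_0^2$. It is independent of $\varepsilon_j$, so (2) gives $\Psi_j\ge\gamma_2$ for a constant $\gamma_2>0$.

With $C\log(d/\delta)$ samples, truncation and binning estimate all univariate laws to any prescribed constant accuracy in $W_2$, using a constant number of bins (see the last step of B.3). We can then approximate all $\Psi_j$ to within $\gamma_2/3$ at constant cost per pair $(j,k)$, and a minimizer is a root.

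Standardizing its estimated law gives $\hat\zeta$ with $W_2(\hat\zeta,\zeta)\le\gamma_1/(4B)$. Then $|\Phi_{\hat\zeta}-\Phi_\zeta|\le\gamma_1/4$, so $\Phi_{\hat\zeta}$ satisfies Condition 4.2 with $\gamma=\gamma_1/2$. Binning the data and searching a fixed grid of scales evaluates it to within $\gamma/(16s)$ in time $O(n)$. The proof in B.4 allows this error. ∎

### B.3 Accuracy of the Estimates

**Histograms.** For $|S|\le s$, partition $[-1/h,1/h]^S$ into cubes of side at most $h$, and treat its complement as one more bin. There are $N\le Ch^{-2s}$ bins. For a response $|Y|\le1/h$, let $\hat m$ be its first-half average in each bin, with value zero in empty bins.

Let $n'=n/2$ and $\lambda>0$. Consider a bin of probability $\pi\ge8\lambda/n'$. By the Chernoff and Hoeffding bounds, with probability at least $1-3e^{-\lambda}$ it contains at least $n'\pi/2$ points and has squared error at most $4\lambda/(n'\pi h^2)$. Every other bin has squared error at most $4/h^2$. Hence, with probability at least $1-3Ne^{-\lambda}$,
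$$\|\hat m-\mathbb E[Y\mid\text{bin}]\|^2\le\frac{32N\lambda}{n'h^2}.$$
There are at most $Cd^{s+1}/h$ regressions to consider below. Taking $\lambda=C\log(d/(h\delta))$, the sample size of Theorem 4.4 makes this error at most $h^2$ for all of them, with probability at least $1-\delta/2$.

Since $\mathbb Ex_i^4\le16B^4$, the outer bin has probability at most $Ch^4$, and $\|[x_i]-x_i\|\le Ch$. Any function of $x_S$ with supremum and Lipschitz constant at most $C$ is therefore within $Ch$ of its bin averages in $L^2$.

**Mechanisms.** If $S\supseteq\mathrm{Pa}(j)$ contains neither $j$ nor a descendant of $j$, then $\mathbb E[x_j\mid x_S]=f_j$. Thus
$$\|\hat g_{j,S}-f_j\|\le Ch.\tag{3}$$

**Weights.** For the analysis, define the weights of each vertex $t$ using its true parents. These are the weights that TDSI uses as long as it has made no error.

Divide $[-R,R]$ into intervals $J$ with lengths in $[h,2h]$. Let $\hat m_J$ be the histogram regression of $\mathbf 1\{x_t\in J\}/|J|$ on $x_{\mathrm{Pa}(t)}$, and set $\hat p_t=\hat m_J(x_{\mathrm{Pa}(t)})$ for $x_t\in J$.

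An $L$-Lipschitz density is at most $\sqrt L$. So the true regression function $m_J$ is at most $\sqrt L$, is $L^2$-Lipschitz, and is within $2Lh$ of $p_t$ when $x_t\in J$. It follows that $\|\hat m_J-m_J\|\le Ch$, and
$$\mathbb E\big[(\hat p_t-p_t)^2\mathbf 1\{|x_t|\le R\}\big]\le8L^2h^2+2\sum_J\sqrt L\,|J|\,\|\hat m_J-m_J\|^2\le Ch^2.$$
Define $\hat w_{t,a}$ by replacing $p_t$ with $\max(\hat p_t,\eta)$ in $w_{t,a}$. Then $\hat w_{t,a}\in[0,D]$ and $\|\hat w_{t,a}-w_{t,a}\|\le Ch$.

**Interactions.** Condition on the first half. Replacing one factor at a time and applying Cauchy–Schwarz shows that $\hat\Delta_j(T,c)$ has bias at most $Ch$. Its summands are bounded by $D^s/h$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/4$,
$$|\hat\Delta_j(T)-\Delta_j(T)|\le Ch\quad\text{for all $j$ and all $T\not\ni j$ with }|T|\le s.\tag{4}$$

**Residual laws.** Each residual $x_j-\hat g_{j,S}$ has fourth moment at most $81B^4$, so truncation moves its law by at most $Ch$ in $W_2$. For two laws on $[-1/h,1/h]$ with distribution functions $F_1,F_2$,
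$$W_2^2\le(2/h)^2\sup|F_1-F_2|.$$
Since $n\ge Ch^{-8}\log(d/\delta)$, the Dvoretzky–Kiefer–Wolfowitz inequality makes the empirical distribution functions of all truncated residuals accurate to $h^4$, with probability at least $1-\delta/4$. Therefore
$$\big|\hat\Phi(j,S)-\Phi\big(\mathrm{law}(x_j-\hat g_{j,S})\big)\big|\le Ch\quad\text{for all $j$ and }|S|\le s.\tag{5}$$

### B.4 Proof of Correctness for TDSI

Work on the event where (3)–(5) hold. Choose $h$ so that the error in (4) is at most $\beta/4$, and the errors in (3) and (5) sum to at most $\gamma/(8s)$. Including numerical evaluation of $\Phi$, the total score error $e$ then satisfies $2e<\gamma/(2s)$.

We show by induction that $A$ is ancestral and that its recorded parents are correct. This holds initially. Under the inductive hypothesis, $A$ contains no descendant of any $j\notin A$.

Choose $k\notin A$ with $\mathrm{Pa}(k)\subseteq A$, and let $T_1,\dots,T_r$ be its sets from Definition 3.5. Each has $\hat\Delta_k(T_m)\ge\beta/2$. Once the earlier sets lie in $U_k$, Stage 1 cannot stop without including $T_m$. Hence $\mathrm{Pa}(k)\subseteq U_k$. The pair $(k,\mathrm{Pa}(k))$ therefore competes in Stage 2, with penalized score at most $\Phi(\nu_k)+e+\gamma/2$.

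Suppose a competing pair $(j,S)$ omits a parent of $j$. Its residual is $\varepsilon_j+(f_j-\hat g_{j,S})$. The second term is a function of nondescendants of $j$, so it is independent of $\varepsilon_j$. It lies in $[-2B,2B]$ and has variance at least $v$ by Lemma 4.1. By Condition 4.2, the score of $(j,S)$ is at least $\Phi(\nu_k)+\gamma-e$, so this pair is not selected.

Suppose instead that $S\supsetneq\mathrm{Pa}(j)$. Then $(j,\mathrm{Pa}(j))$ also competes. Both unpenalized scores are within $e$ of $\Phi(\nu_j)$, while the penalties differ by at least $\gamma/(2s)>2e$. So $(j,S)$ is not selected either.

The selected pair thus has $S=\mathrm{Pa}(j)\subseteq A$, which completes the induction.

When an ordering is given, we may take $j=k$ throughout. The gap is then needed only for $j=k$, where it follows from the inequality in B.2(a). ∎

### B.5 Time Complexity for TDSI

By (4), every set added to a pool has $\Delta_j(T)\ge\beta/4$. Theorem 3.4 gives $|U_j|\le C\beta^{-2}$ throughout the run.

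Pools only grow, so every set examined for $j$ has at most $\ell$ elements outside the final pool. There are at most $C\beta^{-2s}d^\ell$ such sets. When a vertex joins $A$ or $U_j$, we enumerate only the eligible sets containing that vertex. Each set is then generated at most $2s$ times, and evaluated once at cost $Cn$. Stage 1 costs $C\beta^{-2s}d^{\ell+1}n$ in total.

Stage 2 fits at most $C\beta^{-2s}$ regressions per vertex, each at cost $Cn$. Storing the best score of each vertex makes each selection cost $O(d)$. Stage 3 fits $C/h$ regressions per vertex. ∎

### B.6 Walk-through of TDSI

Take the four-vertex graph of Section 5 with monotone mechanisms. The first two rounds select the roots $1$ and $2$. Their simulated interventions place both in $U_3$, and vertex $3$ is sorted next.

The set $\{3\}$ then enters $U_4$. The two paths from $1$ to $4$ may cancel, making $\Delta_4(\{1\})=0$. In that case $\Delta_4(\{1,3\})$ is large, because intervening on $3$ cuts one path, and so $1$ enters the pool. Vertex $2$ may also enter through its indirect effect. The penalty in Stage 2 removes it.

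### B.7 Proof of Theorem 4.7

We use the following consequence of [19, Corollary 1.8]. Fix constants $0<\tau_0<\tau_1<1$. Suppose that, among $N$ vectors in $\{\pm1\}^n$, at most $q$ pairs have normalized inner product exceeding $\tau_0$ in absolute value. Then all pairs with absolute normalized inner product at least $\tau_1$ can be listed in time
$$\tilde O\big(N^{4.76/(3-\log_{\tau_0}\tau_1)}+qnN^{2/3}\big),$$
with failure probability smaller than any inverse polynomial in $N$. Here we have used the bound $\omega<2.38$ on the matrix multiplication exponent.

Let $\beta$ be the constant margin from Lemma 3.6(a). Choose a constant $H\ge1$ such that truncating $x_j$ to $[-H,H]$ changes each $\Delta_j(T,c)$, $|T|\le s$, by at most $\beta/2$. Let $F$ be the truncated variable divided by $H$. Set $\tau_1=\beta/(4HD^s)$ and $\tau_0=\tau_1^{100}$.

Replace Stage 1 as follows. For each $j\notin A$, empty $U_j$ and repeat these steps $C\log d$ times.

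1. Choose $c\in[K]^A$ and a partition $A=A_1\cup A_2$ uniformly at random.
2. For each second-half sample, independently draw signs $\hat\xi_t$ with means $(\hat w_{t,c_t}-1)/D$, and a sign $\xi_0$ with mean $F$.
3. Across these samples, form the vectors $\prod_{t\in T_1}\hat\xi_t$ and $\xi_0\prod_{t\in T_2}\hat\xi_t$, for all $T_1\subseteq A_1$ and $T_2\subseteq A_2$ of size at most $\lceil s/2\rceil$.
4. List the pairs with absolute correlation at least $\tau_1$, and add their vertices to $U_j$. Use brute force if there are fewer than $\sqrt d$ vectors.

With exact weights and population means, Lemma 3.3 shows that distinct vectors of the same kind are uncorrelated. A mixed pair has correlation $\mathbb E[F\prod_{t\in T_1\cup T_2}\xi_t]$, and the squares of these correlations sum to at most $1$.

Take $h$ to be a small enough constant and $n=C\log d$. The proof of (4), applied to products of at most $s+1$ weight factors, bounds the estimation error in these correlations by $\tau_0/4$. Conditional on the data, Hoeffding's inequality bounds the error from drawing signs by $\tau_0/4$. Both bounds hold in all calls with probability $1-o(1)$. The promise therefore holds with $q=4/\tau_0^2$.

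Suppose $T\subseteq A$, $|T|\le s$ and $\Delta_j(T)\ge\beta$. In each repetition, with probability at least $(2K)^{-s}$, the cells attain this maximum and the partition splits $T$ into parts of size at most $\lceil s/2\rceil$. The corresponding population correlation is at least $2\tau_1$ in absolute value, so the pair is listed. Hence, with probability $1-o(1)$, in every round $U_j\supseteq\mathrm{Pa}(j)$ whenever $\mathrm{Pa}(j)\subseteq A$. This is the only property of Stage 1 used in B.4.

There are $O(d^2\log d)$ calls, each with $N=O(d^{(s+1)/2})$ and cost $\tilde O(d^{0.796(s+1)})$. Pools have size $O(\log d)$, so the other stages cost $\tilde O(d^2)$. The total is $O(d^{0.8s+3})$. ∎

### B.8 Proof of Proposition 4.8

Let $x_1,\dots,x_{d-1}$ be standard Gaussian roots, with distribution function $F_0$. For an $\ell$-subset $P$ of the roots, let
$$x_d=\cos\Big(2\pi\sum_{i\in P}F_0(x_i)\Big)+\varepsilon_d .$$
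These models satisfy Condition 2.2 with in-degree $\ell$, so Lemma 3.6(a) bounds their leap.

The marginal law of $x_d$ does not depend on $P$. Let $\mathbb P_0$ be the product of all marginals, and let $\Lambda_P$ be the likelihood ratio of model $P$ against $\mathbb P_0$. Averaging $\Lambda_P$ over any single $x_i$, $i\in P$, gives $1$, because $F_0(x_i)$ is uniform modulo $1$. The functions $\Lambda_P-1$ are therefore orthogonal under $\mathbb P_0$. Convexity of the chi-squared divergence, applied to unit-variance Gaussians with means in $[-1,1]$, gives $\mathbb E_0\Lambda_P^2\le e^4$.

By Bessel's inequality, the answer $\mathbb E_0\psi$ is within tolerance for all but at most $e^4/\tau^2$ sets $P$. Let the oracle give this answer whenever it is valid. For uniformly random $P$, an algorithm with $m$ queries then succeeds with probability at most $(me^4/\tau^2+1)/\binom{d-1}{\ell}$.

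Finally, any two of the models have Kullback–Leibler divergence at most $2$. Fano's inequality gives the sample bound. ∎

## Appendix C: Proofs for Edge Discovery

### C.1 Proof of Theorem 5.1

Under faithfulness, queries are answered by d-separation. The *moral graph* of a DAG joins adjacent vertices and vertices with a common child. A set $Z$ d-separates $a$ and $b$ exactly when it separates them in the moral graph of the smallest ancestral set containing $\{a,b\}\cup Z$ [26].

**Upper bound.** Suppose the graph on $\{1,\dots,j-1\}$ is known, and let $\Gamma$ be its moral graph.

First test $x_i\perp\!\!\!\perp x_j\mid x_{\mathrm{Pa}(i)}$ for $i=j-1,j-2,\dots$. If $i$ comes after every parent of $j$, then $j$ is not a descendant of $i$, so independence holds. The first dependence thus identifies the last parent. If there is none, $j$ is a root.

Next, test each vertex of degree at most $k$ in $\Gamma$ against $j$, conditioning on its neighbors. A non-parent gains no moral neighbor when $j$ is added, so this test decides parenthood.

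Let $F\neq\emptyset$ be the parents found so far. Since $\Gamma$ has at most $d\binom{s+1}2$ edges, at most $s(s+1)d/k$ candidates remain. Divide them into $O(1+d/k^2)$ blocks of size at most $\lfloor k/s\rfloor$.

Consider in turn each union $Z$ of $F$ with at most $s-|F|$ blocks; it has $|Z|\le k$. Test the surviving candidates outside $Z$ against $j$ given $Z$. Discard each one found independent, and move to the next $Z$ at the first dependence.

No parent is ever discarded. Some $Z$ contains $\mathrm{Pa}(j)$, and for that $Z$ every candidate outside it is discarded. So $F$ and the final survivors form a set $Z^*\supseteq\mathrm{Pa}(j)$ of size at most $k$. Testing each $i\in Z^*$ given $Z^*\setminus\{i\}$ identifies the parents.

The number of tests for $j$ is $O(d+(1+d/k^2)^{s-1})$, which gives the upper bound.

**Lower bound.** The empty graph and a single-edge graph give different answers only on queries about that pair. On the empty graph, each pair must therefore be queried with probability at least $1/3$. This gives $Q=\Omega(d^2)$.

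Put $m=\lfloor d/(2k+2)\rfloor$ and $t=\lceil(k+1)/2\rceil$. If $m<6k$, the second term of the theorem is $O(d)$, so assume $m\ge6k$.

Place $m$ roots on a cycle, and let the undirected graph $\mathcal H$ join roots at cyclic distance at most $t$. Deleting at most $k<2t$ roots creates at most one maximal run of $t$ or more deleted vertices. Hence $\mathcal H$ remains connected after any such deletion.

Number the $N=mt$ edges of $\mathcal H$. Add a chain $u_1\to\dots\to u_N$, and make both endpoints of the $e$-th edge parents of $u_e$. This *base* has at most $d/2$ vertices and in-degree at most $3$. Its moral graph contains $\mathcal H$, and all its other vertices are ancestors of $u_N$.

Make each of the remaining $q\ge d/2$ vertices a leaf $y_j$ with parents $\{u_N\}\cup P_j$. The $P_j$ are independent, uniformly random $(s-1)$-subsets of the roots. All these graphs share one topological ordering.

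Call the question "is $P_j\subseteq Z$?" a *probe* of $j$. We claim that each query $(a,b\mid Z)$ can be answered by probes of which at most three return *no*.

If the query involves no leaf, its answer does not depend on the $P_j$. Otherwise the relevant moral graph is that of the base, together with a clique on $\{y_j,u_N\}\cup P_j$ for each leaf involved. After deleting $Z$, the surviving roots are connected and may be contracted to one vertex $r$. The only unknown edges are then:

- the edge from $r$ to a leaf $y_j\in\{a,b\}$, present exactly when $P_j\not\subseteq Z$;
- an additional edge from $r$ to $u_N$, if $u_N\notin Z$, present exactly when some involved leaf has $P_j\not\subseteq Z$.

So it suffices to probe the leaves among $a,b$, and then the leaves in $Z$ until the first *no*. This proves the claim.

Let $\Lambda=\binom m{s-1}/\binom k{s-1}\ge(m/k)^{s-1}$. For the analysis, append a final probe of each $j$ using the algorithm's estimate of $P_j$, whenever that estimate has size $s-1$.

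Fix $j$, the algorithm's coins, and all other parent sets. The sequence of probes of $j$ up to the first *yes* is then fixed. Each covers at most a fraction $1/\Lambda$ of the possible sets $P_j$. A *yes* therefore occurs among the first $\lfloor\Lambda/3\rfloor$ probes with probability at most $1/3$.

The algorithm succeeds with probability at least $2/3$, and then the appended probe returns *yes*. So with probability at least $1/3$, the actual queries produce at least $\lfloor\Lambda/3\rfloor$ negative probes of $j$. Summing over $j$, the expected number of queries is at least
$$q\lfloor\Lambda/3\rfloor/9=\Omega\big(d\,(d/k^2)^{s-1}\big).$$

**Realization by monotone ANMs.** On any DAG, consider
$$x_j=\sum_{i\in\mathrm{Pa}(j)}\theta_{ji}\tanh(x_i)+\sigma z_j,$$
with independent standard Gaussian $z_j$. Fix a d-connected triple $(a,b\mid Z)$, and let
$$\mathcal D(\theta,\sigma;x)=p(x_a,x_b,x_Z)\,p(x_Z)-p(x_a,x_Z)\,p(x_b,x_Z).$$
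This function is continuous in $x$. It is real-analytic in $(\theta,\sigma)$ for $\sigma>0$: since $\tanh$ is bounded, the joint density extends to complex parameter neighborhoods with Gaussian domination.

Suppose $\mathcal D$ vanished identically. As $\sigma\to0$, the density of $x/\sigma$ converges pointwise, hence in $L^1$, to that of the linear Gaussian model with coefficients $\theta$ and unit noise variances. Along a subsequence, the four marginals converge almost everywhere. The conditional independence would thus hold in every such linear model. But every DAG has a faithful linear Gaussian model [27], and rescaling its variables makes the noise variances one. This is a contradiction.

So for some $x$, the function $\mathcal D$ is nonzero outside a null set of parameters. There are finitely many triples, and hence almost every $(\theta,\sigma)$ is faithful. Choose one with all coordinates in $[1,2]$. The resulting model is monotone, has equal noise variances, and satisfies Condition 2.2 with constants depending only on $s$. ∎

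### C.2 Proof of Theorem 5.2

Assume all earlier decisions are correct, so that $M=\mathrm{Pa}(j)\cap\{i+1,\dots,j-1\}$.

If $i\notin\mathrm{Pa}(j)$, every parent outside $M$ precedes $i$ and is unaffected by intervening on $M\cup\{i\}$. Thus $\mu_j(M\cup\{i\},c)$ does not depend on $c_i$.

If $i\in\mathrm{Pa}(j)$, then $M\cup\{i\}$ is one of the sets $P_m$ in A.3, with $i=i_m$. Its contrast was shown there to be positive in case (b). In case (c) it is positive almost surely, by letting $\delta\to0$.

By Lemma 3.2, each test uses only $x_j$ and the weights of at most $s+1$ vertices whose parents are already known. It therefore involves at most $(s+1)^2+1$ variables. There is one test for each pair $i<j$. ∎
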